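# Stepwise Self-Supervised Learning without Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Simon et al. (2023) derived stepwise learning in a linearized model of Barlow Twins by sending the initialization scale to zero, yet they also observed it at standard initialization. We ask how small the initialization has to be. For power-law kernels we prove that it need not be small, because a large embedding dimension $d$ has the same effect. At any fixed scale, as $d\to\infty$, the eigenmodes are learned in order up to a vanishing fraction, and the embedding approaches kernel PCA. We also determine the leading correction. Eigenmode $j$ enters the final embedding with the Fermi–Dirac weight $\gamma_j^L/(\gamma_j^L+\gamma_d^L)$, where $L\asymp\log d$ is explicit. For i.i.d. weights and eigenvalues $\gamma_j=j^{-a}$, the fraction of the top eigenspace that training misses is asymptotic to $\log 2/(a(a-1)\log d)$. Two independent runs disagree by $1/\log2$ times this amount.

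## 1 Introduction

In the model of Simon et al. (2023), a linear map of fixed features is trained with a simplified Barlow Twins loss. From infinitesimal weights, it acquires the top $d$ eigenmodes of a feature cross-correlation operator $\Gamma$ one after another. This led them to propose kernel PCA as a model of self-supervised learning (SSL).

Small initialization looks essential to this conclusion. Every whitened embedding has zero loss, so only the trajectory can select the top eigenmodes. Nevertheless, their ResNets with standard initialization show eigenvalues migrating from a lower band to an upper band (their Figures 3 and 4). Does the linear model do this too, and which embedding does it reach?

We answer both questions for large $d$. The relevant small quantity is $\varepsilon$, the initial strength of the $d$-th eigenmode. At fixed weight scale $\varepsilon$ tends to zero, even though the largest initial eigenvalue of the embedding diverges. We prove three results.

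- If $\varepsilon\to0$ at most polynomially fast in $d$, the bulk of the eigenmodes is learned at the times $\log(1/\varepsilon)/2\gamma_k$ (Theorem 4.2).
- In the same regime, the final embedding follows a Fermi–Dirac law at temperature $1/\log(1/\varepsilon)$. This gives its distance from kernel PCA and from an independent run, with sharp constants (Theorem 5.1 and Corollary 5.2).
- If $\varepsilon$ is bounded below, a constant fraction of the top eigenspace is missed (Theorem 5.3).

### 1.1 Motivation

Barlow Twins uses thousands of embedding coordinates, each of order one (Zbontar et al., 2021). Small-initialization theory fixes $d$ and waits for adjacent eigenmodes to separate. For a power law, relative gaps near the cutoff are of order $1/d$, so this separation requires weights exponentially small in $d$. At any polynomial scale, many modes compete for the last embedding directions. The outcome of that competition determines how accurate the kernel PCA picture is.

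## 2 Related works

**Dynamics of linearized SSL.** Simon et al. (2023) solve the flow from aligned initialization and treat generic vanishing initialization informally, with $d$ fixed and distinct eigenvalues. Their Appendix C estimates the leakage into lower modes, and the tail of our law near the cutoff agrees with that exponent. Fleissner et al. (2025) justify the kernel limit for two-layer networks. They also prove that the linear model reaches zero loss when the initial embedding eigenvalues lie in $(0,1)$. We allow tied kernel eigenvalues and diverging initial eigenvalues, and we describe which zero-loss solution is reached.

**Matrix factorization in high dimension.** Ben Arous et al. (2025) prove sequential recovery for quadratic networks with power-law coefficients, with a logarithmic delay supplied by the dimension. Martin et al. (2026) find a moving spectral front in extensive-width linear networks at small initialization. Both analyses use the closed-form solution of a matrix Riccati (Oja) flow, whose generic endpoint is exact PCA. We know of no closed form for the Barlow Twins flow, and its endpoint depends on the initialization. The comparison of early training with power iteration, which guides our argument, appears in Stöger and Soltanolkotabi (2021).

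**Random projections and Fermi statistics.** Weights of the form $w/(w+\text{const})$ describe Gaussian sketches (Dereziński et al., 2020) and kernel regression, where Simon et al. (2021) pointed out the analogy with a Fermi gas. The leave-one-out calculation in Appendix C.1 is standard in that literature. The new step is the reduction of the nonlinear flow to such a calculation.

## 3 Preliminaries

Let $\xi,\xi'$ be conditionally independent augmentations of a random sample. Let $\phi$ be a feature map into a separable Hilbert space with $\mathbb E\|\phi(\xi)\|^2<\infty$. The model $f=W\phi$ has $d$ outputs, and its loss is
$$\mathcal L=\|C-I\|_F^2,\qquad C=W\Gamma W^\top,\qquad \Gamma=\mathbb E\,\phi(\xi)\phi(\xi')^\top .$$
We train by $\dot W=-\frac14\nabla\mathcal L$, so our times are four times those of Simon et al. (2023).

The operator $\Gamma$ is positive semidefinite and has finite trace. We work in its eigenbasis, with eigenvalues $\gamma_1\ge\gamma_2\ge\dots>0$, and discard its kernel, on which $W$ does not move. The columns $x_j\in\mathbb R^d$ of $X=W\Gamma^{1/2}$ obey
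$$\dot x_j=\gamma_jRx_j,\qquad R=I-C,\qquad C=\sum_jx_jx_j^\top. \tag{1}$$
We study (1) on matrices of finite Frobenius norm.

The functions $\psi_j=\phi_j/\sqrt{\gamma_j}$ are orthonormal for the positive-pair inner product $\mathbb E\,g(\xi)h(\xi')$, and $f=\sum_jx_j\psi_j$. We call $q_j=\|x_j\|^2$ the *occupation* of mode $j$. At zero loss, $q_j$ is the squared norm of the projection of $\psi_j$ onto the span of the coordinates of $f$, and $\sum_jq_j=d$. Kernel PCA is the solution $X_*=[I_d\ \ 0]$.

For two zero-loss solutions, define
$$\mathcal A(X,X')=\tfrac1d\|XX'^\top\|_F^2\in[0,1].$$
This is the subspace alignment of Simon et al. (2023), measured in the positive-pair inner product.

**Assumption 3.1.** The eigenvalues satisfy $\gamma_j=j^{-a}(1+o(1/\log j))$ with $a>1$. The initial columns are independent, with $x_j(0)\sim\mathcal N(0,\sigma^2\beta_jI_d)$, where $\beta_j\sim j^{-b}$ is nonincreasing and $b>1$. Both sequences are fixed, while $\sigma>0$ may depend on $d$.

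Independent $\mathcal N(0,\sigma^2)$ weights give $\beta_j=\gamma_j$. Other choices allow the initial function to be a Gaussian process with a different covariance that is diagonal in the same basis. Set
$$\varepsilon=d\sigma^2\beta_d,\qquad L=\log(1/\varepsilon).$$

**Definition 3.2.** The *wide regime* is the limit $d\to\infty$ under Assumption 3.1, with $L\to\infty$ and $L=O(\log d)$.

Every fixed $\sigma$ lies in the wide regime, with $L\sim(b-1)\log d$. In that case the diagonal entries of $C(0)$ are of order one and its top eigenvalue is of order $d$.

We write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $C$. Subscripts such as $X_{\le h}$ select columns, and $C_{>h}=X_{>h}X_{>h}^\top$, with $C_{\le h}$ defined likewise. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $|R|=(R^2)^{1/2}$.

## 4 The dynamics of the linear model

### 4.1 Arbitrary initialization

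We first show that there is a final embedding, and that the occupations stop changing once the residual is small.

**Proposition 4.1.** *If $C(0)\succ0$, each $\lambda_i$ converges monotonically to $1$, and $X(t)$ converges. For $t\le t'\le\infty$,*
$$\sum_j|q_j(t')-q_j(t)|\le\operatorname{tr}|R(t)|. \tag{2}$$

*Proof.* Let $B=X\Gamma X^\top$, so that $\dot C=RB+BR$. The solution is analytic in time. Off a discrete set of times, there is therefore an orthonormal eigenbasis $e_i$ of $C$ in which
$$\dot\lambda_i=2\rho_i\lambda_i(1-\lambda_i),\qquad \gamma_1\ge\rho_i:=\frac{e_i^\top Be_i}{\lambda_i}\ge\gamma_n\Big(1-\frac{\|C_{>n}\|}{\lambda_i}\Big) \tag{3}$$
for every $n$. The last inequality uses $B\succeq\gamma_n(C-C_{>n})$. Since $\rho_i\ge0$, each eigenvalue moves toward $1$ without crossing it, and the solution exists for all time. Next,
$$\sum_j|\dot q_j|\le2\operatorname{tr}(|R|B)=\sum_i|\dot\lambda_i|=-\frac{d}{dt}\operatorname{tr}|R|,$$
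which gives (2).

The curve $(q_j(t))_j$ thus has finite length in the space of summable sequences, so its tails are uniformly small. Choose $n$ with $\operatorname{tr}C_{>n}(t)\le\frac12\min(1,\lambda_d(0))$ for all $t$. Then $\rho_i\ge\gamma_n/2$, so $R$ decays exponentially and $\|\dot X\|_F$ is integrable. ∎

### 4.2 The case of wide embeddings

Define
$$\tau_k=\frac{L}{2\gamma_k},\qquad \ell=(\log L)^2,\qquad\theta=e^{-\ell^2}.$$

**Theorem 4.2 (Stepwise learning).** *Fix $\eta\in(0,1)$. In the wide regime there is a deterministic $\delta=O(\ell^2/L)$ such that, with probability tending to one, the following hold for all $\eta d\le k\le d-3d/L^2$.*

*(a) $\lambda_k(t)\le\theta$ for $t\le(1-\delta)\tau_k$.*

*(b) $1-\theta\le\lambda_k(t)\le1$ for $t\ge(1+\delta)\tau_k$.*

*(c) $\sum_j|q_j(\tau_k)-\mathbf 1_{j\le k}|=O(d\ell^2/L)$.*

The proof is in Appendices A and B. Parts (a) and (b) describe a band of eigenvalues near $0$ and a band near $1$, with a vanishing fraction in transit. Part (c) says that the modes learned by time $\tau_k$ are the top $k$, up to a vanishing fraction.

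## 5 The final embedding

### 5.1 A Fermi–Dirac law

Our main result resolves the $O(d/L)$ modes around the cutoff.

**Theorem 5.1.** *In the wide regime,*
$$\frac Ld\sum_{j\ge1}\big|q_j(\infty)-p_j\big|\longrightarrow0\quad\text{in probability},\qquad\text{where}\quad p_j=\frac{\gamma_j^L}{\gamma_j^L+\gamma_d^L}.$$

The proof, in Appendix C, has two parts. First, embedding directions that have not yet grown evolve almost linearly, so shortly before time $\tau_d$ they form a Gaussian sketch of the modes near the cutoff. Second, a log-determinant energy shows that the subsequent nonlinear growth hardly changes their span.

**Corollary 5.2.** *Let $X,X'$ be the endpoints of two independent runs. In the wide regime, in probability,*
$$L\big(1-\mathcal A(X,X_*)\big)\to\frac{\log2}{a},\qquad L\big(1-\mathcal A(X,X')\big)\to\frac1a.$$

*Proof.* In the variable $u=aL(j-d)/d$, the profile $p_j$ tends to $p(u)=1/(1+e^u)$. The tails are controlled by (10) and (11) below. Hence
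$$\sum_{j>d}p_j\sim\frac d{aL}\int_0^\infty p=\frac{d\log2}{aL},\qquad\sum_jp_j(1-p_j)\sim\frac d{aL}\int_{\mathbb R}p(1-p)=\frac d{aL}.$$
The first claim follows from $d(1-\mathcal A(X,X_*))=\sum_{j>d}q_j$.

For the second, let $Q=X^\top X$ and $Q'=X'^\top X'$, which are projectors of rank $d$. Then
$$d\big(1-\mathcal A(X,X')\big)=\sum_jq_j(1-q_j')-\sum_{i\ne j}Q_{ij}Q'_{ij}.$$
Changing the signs of columns preserves both the initial law and the flow. Averaging over independent signs bounds the second moment of the last sum by $2\,\mathbb E\sum_{i,j}Q_{ij}^2Q_{ij}'^2\le2d$. That sum is therefore $o(d/L)$ in probability, and Theorem 5.1 evaluates the other. ∎

The condition $\varepsilon\to0$ is also necessary for convergence to kernel PCA.

**Theorem 5.3.** *Under Assumption 3.1, suppose that $\varepsilon\ge\varepsilon_0>0$ for all $d$. There is $c>0$ such that $\mathcal A(X(\infty),X_*)\le1-c$ with probability tending to one.*

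The proof is in Appendix D.

### 5.2 Implications

**Kernel PCA at positive temperature.** The weights $p_j$ form the Fermi–Dirac distribution with energies $-\log\gamma_j$, chemical potential $-\log\gamma_d$ and temperature $1/L$. Further training does not lower the temperature, because the flow stops at zero loss.

**Width and initialization scale are interchangeable.** They enter the temperature only through $\varepsilon$. For i.i.d. weights with $\sigma\ge d^{-O(1)}$, the alignment with kernel PCA tends to one if and only if $\sigma^2=o(d^{a-1})$. In particular, the weights may grow with $d$.

**The approach is logarithmic.** For i.i.d. weights of fixed scale,
$$1-\mathcal A(X,X_*)\sim\frac{\log2}{a(a-1)\log d}.$$
Halving the error requires squaring the embedding dimension.

**Two seeds measure the distance to kernel PCA.** The two errors in Corollary 5.2 have ratio $\log2$, whatever $a$, $b$ and $\sigma$ are. Within the model, one can therefore estimate the distance to kernel PCA by comparing two runs, without diagonalizing the kernel.

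## 6 Conclusions

For power-law kernels, a wide embedding is enough to produce stepwise learning and kernel PCA at standard initialization. The initialization survives as a random choice among about $d/L$ modes near the cutoff, and their occupations follow an explicit law.

The results are asymptotic, and we have not tested them at finite $d$. They concern the population loss with a fixed kernel, unit off-diagonal weight and no batch normalization. Theorem 4.2 does not time the first or last $o(d)$ steps, and it does not separate adjacent steps. Indefinite $\Gamma$, which arises in multimodal training, remains open, as does the occupation profile when $\varepsilon$ is of order one.

## A Estimates for the flow

### A.1 Conventions

In all appendices we change the unit of time so that $\gamma_d=1$. Appendices A–C concern the wide regime. There $\gamma_j\asymp(d/j)^a$ for all $j$, and
$$\gamma_j=(d/j)^a\,(1+o(1/L))\quad\text{uniformly in }j\ge\eta d,\text{ for each fixed }\eta>0. \tag{4}$$
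Constants, including $c>0$ and those implicit in $\lesssim$, do not depend on $d$. We always take $d$ large.

Write
$$x_j=\sqrt{\omega_j}\,z_j,\qquad\omega_j(t)=d\sigma^2\beta_je^{2\gamma_jt}\asymp\varepsilon(d/j)^be^{2\gamma_jt}.$$
The weights $\omega_j$ are nonincreasing in $j$. The matrix $Z=(z_j)$ starts with i.i.d. $\mathcal N(0,1/d)$ entries and obeys
$$\dot z_j=-\gamma_jCz_j. \tag{5}$$

We use two published facts.

- The singular values of an $m\times n$ standard Gaussian matrix, $m\ge n$, lie within $\sqrt n+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001).
- If $g\sim\mathcal N(0,I_n/d)$ with $n\le d$, and $F$ is fixed, then $|g^\top Fg-\frac1d\operatorname{tr}F|\le d^{-1/3}\|F\|$ with probability at least $1-2e^{-cd^{1/3}}$. This is a case of the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

By the first fact, with probability tending to one,
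$$\|Z_{\le n}(0)\|\le2+2\sqrt{n/d}\ \ \text{for all }n,\qquad s_{\min}(Z_{\le h}(0))\ge\frac1{4L^2}\ \ \text{for }h\le d-\frac d{L^2},\qquad\lambda_d(0)\gtrsim\varepsilon. \tag{6}$$
The last bound uses the first $2d$ columns. We work on this event.

The letter $\nu$ denotes a deterministic quantity that is $O(\theta^c)$ for some $c>0$, and it may change from line to line. Multiplication by $e^{O(\ell)}$, in particular by a power of $L$, preserves this class. The class contains $e^{-cL}$ and $d^{-c}$.

We write $F\approx F'$ if $F-F'$ is the sum of a matrix of norm at most $\nu$ and a matrix of rank at most $\nu d$. This relation is transitive and is preserved by multiplication by matrices of norm $e^{O(\ell)}$. It holds whenever $\|F-F'\|_1\le\nu d$, as one sees by splitting the singular values at $\sqrt\nu$.

### A.2 Upper bounds

**Lemma A.1.** *For every index interval $J=(m,n]$ with $m\ge1$, and every $t$,*
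$$\|Z_J(t)\|\le\big(1+\log(\gamma_m/\gamma_n)\big)\|Z_J(0)\|.$$
*Moreover, $\|C_{>h}(t)\|\lesssim\omega_h(t)$ for $1\le h\le2d$.*

*Proof.* For complex $z$, let $\Psi(z)$ be the value at time $t$ of the solution of $\dot\Psi=-zC\Psi$ that starts at $I$. It is entire in $z$. Since $C\succeq0$, it is a contraction when $\operatorname{Re}z\ge0$. Cauchy's estimate gives $\|\Psi'(\gamma)\|\le1/\gamma$ for $\gamma>0$. By (5), $z_j(t)=\Psi(\gamma_j)z_j(0)$, so
$$Z_J(t)=\Psi(\gamma_n)Z_J(0)+\int_{\gamma_n}^{\gamma_m}\Psi'(\gamma)\,Z_J(0)\operatorname{diag}(\mathbf 1_{\gamma<\gamma_j})\,d\gamma.$$
This proves the first bound. Applying it to the blocks $(2^ih,2^{i+1}h]$ and using (6) gives
$$\|X_{>h}\|\lesssim\sqrt{\omega_h}\sum_{i\ge0}2^{-ib/2}(1+2^{i/2}).$$
The series converges because $b>1$. ∎

Put $T=3L/4$ and $\rho=\gamma_{2d}/2\asymp1$. Since $\gamma_{2d}<1/2$,
$$\|C_{>2d}(t)\|\lesssim e^{-L/4}\qquad(t\le T). \tag{7}$$
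By (3), for $t\le T$,
$$\frac d{dt}\big(\lambda_i^{-1}-1\big)=-2\rho_i\big(\lambda_i^{-1}-1\big),\qquad\text{with }\rho_i\ge\rho\text{ whenever }\lambda_i\ge e^{-L/5}. \tag{8}$$

Let $r$ be the number of eigenvalues above $1$, which is constant in time. The bound $\lambda_{h+1}(0)\le\|C_{>h}(0)\|\lesssim\varepsilon(d/h)^b$ gives $r\lesssim1+d\varepsilon^{1/b}$. Together with (8) and $L=O(\log d)$, this yields
$$r\le de^{-cL},\qquad\|C(t)\|\le1+\frac1{e^{2\rho t}-1}\qquad(0<t\le T). \tag{9}$$

### A.3 Directions that have not grown evolve linearly

**Lemma A.2.** *Let $t\le T$, and let $U$ have orthonormal columns with $\|U^\top C(t)U\|\lesssim\theta$. Then $U^\top Z_{\le2d}(t)\approx U^\top Z_{\le2d}(0)$.*

The matrix $U$ may depend on the whole trajectory.

*Proof.* We first show that $C$ was small on $U$ at earlier times, in an integrated sense. Let $H=\sum_{j\le2d}\gamma_j^{-1}x_jx_j^\top$. Then $H\preceq C/\gamma_{2d}$, so $\operatorname{tr}U^\top H(t)U\lesssim d\theta$. Also
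$$\dot H=2C(I-C)-RC_{>2d}-C_{>2d}R.$$
For $\sqrt\theta\le s\le t$, (9) gives $\|C(s)\|\lesssim\theta^{-1/2}$. The matrix $C(I-C)$ has only $r$ negative eigenvalues. Hence, by (7) and (9),
$$\operatorname{tr}U^\top\dot H(s)U\ge-O\big(r\theta^{-1}+d\theta^{-1/2}e^{-L/4}\big)\ge-de^{-cL}.$$
Integrating backward from $t$ shows that $\operatorname{tr}U^\top H(s)U\lesssim d\theta$ for these $s$.

Let $k_1=\lceil d\theta^{1/(2a)}\rceil$, so that $\gamma_{k_1}\asymp\theta^{-1/2}$. Since $C_{>k_1}\preceq\gamma_{k_1}H+C_{>2d}$,
$$\operatorname{tr}U^\top C_{>k_1}(s)U\lesssim d\sqrt\theta.$$
This also holds for $s\le\sqrt\theta$ by Lemma A.1, because then $\omega_{k_1}(s)\lesssim\varepsilon\theta^{-b/(2a)}\le\sqrt\theta$.

For the first $k_1$ columns, $C\succeq x_jx_j^\top$ implies $\dot q_j\le2\gamma_jq_j(1-q_j)$. Comparison with the logistic equation gives
$$\int_0^tq_j\,ds\le t+\frac{\log(1+q_j(0))}{2\gamma_j}\lesssim L,$$
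where we used $q_j(0)\lesssim(d/j)^b$. Altogether,
$$\int_0^t\|U^\top C^{1/2}\|_F^2\,ds\lesssim dL\theta^{1/(2a)}.$$

Now let $k_2=\lceil d\theta^{1/(4a^2)}\rceil$ and $J=(k_2,2d]$, and write $\Gamma_J=\operatorname{diag}(\gamma_j)_{j\in J}$. From $\frac d{ds}\|z_j\|^2=-2\gamma_jz_j^\top Cz_j$ we obtain
$$\int_0^t\|C^{1/2}Z_J\Gamma_J\|_F^2\,ds\le\frac12\sum_{j\in J}\gamma_j\|z_j(0)\|^2\lesssim d\theta^{-1/(4a)}.$$
Since $U^\top\dot Z_J=-U^\top CZ_J\Gamma_J$, Cauchy–Schwarz gives
$$\|U^\top(Z_J(t)-Z_J(0))\|_1\lesssim d\sqrt L\,\theta^{1/(8a)}.$$
The first $k_2$ columns contribute rank at most $\nu d$. ∎

**Lemma A.3.** *Let $t\le T$, $1\le h\le d-d/L^2$ and $\omega_h(t)\le\theta$. Then at least $h-\nu d$ eigenvalues of $C_{\le h}(t)$ are at least $\omega_h(t)/(100L^4)$.*

*Proof.* Let the $m$ columns of $U$ be the eigenvectors of $C_{\le h}(t)$ with smaller eigenvalues. Lemma A.1 gives $\|U^\top C(t)U\|\lesssim\theta$. Since $\omega_j\ge\omega_h$ for $j\le h$, we also have $\|U^\top Z_{\le h}(t)\|\le1/(10L^2)$.

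By Lemma A.2, $\|Z_{\le h}(0)^\top v\|\le\|v\|/(5L^2)$ on a subspace of dimension at least $m-\nu d$. By (6), this subspace meets the $h$-dimensional column space of $Z_{\le h}(0)$ only at zero. Thus $d-m\ge h-\nu d$. ∎

## B Proof of Theorem 4.2

Take $\delta=K\ell^2/L$ with $K$ a large constant.

**Proof of (a).** For $t\le(1-\delta)\tau_k$, Lemma A.1 and (4) give
$$\lambda_k(t)\le\|C_{>k-1}(t)\|\lesssim e^{-\delta L}=\theta^K.$$

**Proof of (b).** By (9), $k>r$, so $\lambda_k\le1$. Let $h=k+\lceil d/L^2\rceil$. By (4), $\omega_h$ reaches $\theta$ before time $\tau_k$. Applying Lemma A.3 at that moment and then using monotonicity gives
$$\lambda_k(\tau_k)\ge\frac{\theta}{100L^4}\ge\theta^2.$$
By (8), $\lambda_k^{-1}-1\le\theta$ at time $\tau_k+3\ell^2/(2\rho)$. This time is less than $T$, and for large $K$ it is less than $(1+\delta)\tau_k$. Monotonicity extends the bound to all later times.

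**Proof of (c).** Work at time $\tau_k\asymp L$, and let $m=\lceil K'\delta d\rceil$ with $K'$ a large constant. We have three bounds.

- By (9), every $q_j\le1+e^{-cL}$.
- By Lemma A.1 and (4), $\sum_{j>k+m}q_j\le d\|C_{>k+m}\|\le d\theta$.
- By (b), applied with $\eta/2$ to the index $k-m$, $\sum_jq_j=\operatorname{tr}C\ge(k-m)(1-\theta)$.

The first two give $\sum_{j>k}q_j\lesssim\delta d$. The first and third then give $\sum_{j\le k}|1-q_j|\lesssim\delta d$. ∎

## C Proof of Theorem 5.1

We follow the row space of a reweighted embedding, which limits the influence of the very large eigenvalues of $\Gamma$. Define
$$A=I+\Gamma,\qquad Y=XA^{-1/2},\qquad M=YY^\top,\qquad V=M^{-1/2}Y,\qquad\Pi=V^\top V.$$
Thus $\Pi$ projects onto the row space of $Y$, and $\operatorname{tr}\Pi=d$.

Let $n=\lceil d\ell/L\rceil$, $h=d-n$ and $J=(h,2d]$. Define $t_1$ by $\omega_h(t_1)=\theta$, so that $2t_1=L-O(\ell^2)$. Put
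$$w_j=\frac{\omega_j(t_1)}{\theta(1+\gamma_j)},\qquad u_j=\frac{aL(j-d)}d.$$
Then $w_j\le1$ on $J$. By (4), uniformly for $|j-d|\le n$,
$$\log(w_j/w_d)=-u_j+o(1),\qquad L\log\gamma_j=-u_j+o(1). \tag{10}$$
Since $w_h\asymp1$, it follows that $w_d\asymp e^{-a\ell}$. Monotonicity of $\omega_j$ and $\gamma_j$, together with $\sum_{j>d}\gamma_j\lesssim d$, gives
$$w_j/w_d\lesssim e^{-a\ell}\ \ (j>d+n),\qquad\sum_{j\le h}(1-p_j)+\sum_{j>d+n}p_j\lesssim de^{-a\ell}. \tag{11}$$
Note that $e^{-a\ell}$ is smaller than every power of $1/L$.

### C.1 The row space before the last steps

**Lemma C.1.** *With probability tending to one, at time $t_1$,*
$$\sum_j|\Pi_{jj}-p_j|=o(d/L),\qquad\sum_{j\le h}(1-\Pi_{jj})+\sum_{j>d+n}\Pi_{jj}\lesssim d/L^4.$$

*Proof.*

**Step 1: a Gaussian block.** Choose $d\times n$ matrices $U,U_0$ with orthonormal columns such that $U^\top Z_{\le h}(t_1)=0$ and $U_0^\top Z_{\le h}(0)=0$. Take $U_0$ to be a function of $Z_{\le h}(0)$. Then $G=U_0^\top Z_J(0)$ has i.i.d. $\mathcal N(0,1/d)$ entries.

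Lemma A.1 gives $\|U^\top C(t_1)U\|\lesssim\theta$, so Lemma A.2 applies. In particular $U^\top Z_{\le h}(0)\approx0$. Multiplying by the pseudoinverse of $Z_{\le h}(0)$, whose norm is at most $4L^2$, gives
$$U^\top\approx OU_0^\top,\qquad O=U^\top U_0.$$
Hence $OO^\top\approx I$, and also $O^\top O\approx I$ because $O$ is square. Using Lemma A.2 on the columns in $J$, we find $O^\top U^\top Z_J(t_1)\approx G$. With (7), this gives
$$F':=\theta^{-1/2}O^\top U^\top Y(t_1)\ \approx\ F:=\big[\,0\ \ \ G\operatorname{diag}(\sqrt{w_j})_{j\in J}\ \ \ 0\,\big].$$

Let $g_j$ be the columns of $G$, and put $S=FF^\top$ and $S_j=S-w_jg_jg_j^\top$. With probability tending to one, the first $2n$ columns of $G$ have smallest singular value $\gtrsim\sqrt{n/d}$, even after any one of them is deleted. By (10), their weights are at least $e^{-O(\ell)}$. Therefore
$$S\succeq S_j\succeq e^{-O(\ell)}I\qquad(j\in J). \tag{12}$$

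Let $P,P'$ project onto the row spaces of $F,F'$. By (12),
$$P(I-P')=F^\top S^{-1}(F-F')(I-P')\approx0.$$
This matrix is a contraction of rank at most $d$, so its squared Frobenius norm is at most $\nu d$. Since $\operatorname{rank}P'\le n=\operatorname{rank}P$,
$$\|P-P'\|_1^2\le2d\,\|P-P'\|_F^2\le4d\,\|P(I-P')\|_F^2\le\nu d^2.$$
Also $\Pi\succeq P'$, because the rows of $F'$ lie in the row space of $Y$.

**Step 2: the diagonal of $P$.** The Sherman–Morrison formula gives
$$P_{jj}=\frac{w_j\kappa_j}{1+w_j\kappa_j},\qquad\kappa_j=g_j^\top S_j^{-1}g_j\qquad(j\in J).$$
Set $\kappa=\frac1d\operatorname{tr}S^{-1}$. The matrix $S_j^{-1}-S^{-1}$ is positive semidefinite of rank one, so its trace is at most $\|S_j^{-1}\|$. The vector $g_j$ is independent of $S_j$. Hanson–Wright, (12) and a union bound therefore give $\max_j|\kappa_j-\kappa|\le\nu$ with probability tending to one.

For $j\in J$ put $\pi_j=\kappa w_j/(1+\kappa w_j)$. Using $\operatorname{tr}P=n$ and Step 1, we obtain
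$$\Big|\sum_{j\in J}\pi_j-n\Big|\le\nu d,\qquad\sum_{j\in J}(\pi_j-\Pi_{jj})_+\le\nu d. \tag{13}$$

The sum $\sum_J\pi_j$ is a deterministic increasing function of $\zeta=\kappa w_d$. For each fixed $\zeta>0$, (10) and (11) give the Riemann-sum limit
$$\frac{aL}d\Big(\sum_{j\in J}\pi_j-n\Big)\to\int_{\mathbb R}\Big(\frac\zeta{\zeta+e^u}-\mathbf 1_{u<0}\Big)du=\log\zeta.$$
Thus (13) forces $\kappa w_d\to1$.

Extend $\pi_j$ by $1$ for $j\le h$ and by $0$ for $j>2d$. On $(h,d+n]$, the log-odds of both $\pi_j$ and $p_j$ are $-u_j+o(1)$. With (11), this gives
$$\sum_j|\pi_j-p_j|=o(d/L),\qquad\sum_{j>d+n}\pi_j\lesssim de^{-a\ell}. \tag{14}$$

**Step 3: the first $h$ modes.** Let $E_1$ and $E_2$ consist of the rows of $I-\Pi$ with indices $\le h$ and $>h$, respectively. Row $j$ has squared norm $1-\Pi_{jj}$. Since $Y(I-\Pi)=0$, we have $Y_{\le h}E_1=-Y_{>h}E_2$.

Lemma A.1 gives $\|Z_J(t_1)\|\lesssim1$. Using (7), (13) and $w_j(1-\pi_j)\le1/\kappa\lesssim e^{-a\ell}$, we get
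$$\|Y_{\le h}E_1\|_F^2\lesssim\theta\sum_{j\in J}w_j(1-\Pi_{jj})+de^{-L/4}\lesssim\theta de^{-a\ell}.$$
For $j>d/L^4$ we have $1+\gamma_j\lesssim L^{4a}$. So by Lemma A.3, all but $2d/L^4$ of the $h$ singular values of $Y_{\le h}$ are at least $\sqrt\theta L^{-O(1)}$. Since $\|E_1\|\le1$,
$$\sum_{j\le h}(1-\Pi_{jj})=\|E_1\|_F^2\le2d/L^4+L^{O(1)}de^{-a\ell}\lesssim d/L^4.$$

Together with (13), this gives $\sum_j(\pi_j-\Pi_{jj})_+\lesssim d/L^4$. The sums $\sum_j\pi_j$ and $\sum_j\Pi_{jj}=d$ differ by at most $\nu d$. Hence $\sum_j|\pi_j-\Pi_{jj}|\lesssim d/L^4$, and (14) completes the proof. ∎

### C.2 The row space freezes

Define the energy
$$\mathcal E=\sum_{j\le d}\log(1+\gamma_j)-\log\det(VAV^\top).$$
Since $V$ has orthonormal rows, eigenvalue interlacing gives $\mathcal E\ge0$. Jensen's inequality, applied in an eigenbasis of $VAV^\top$, gives $\log\det(VAV^\top)\ge\sum_j\Pi_{jj}\log(1+\gamma_j)$. Using $\operatorname{tr}\Pi=d$, we obtain
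$$\mathcal E\le\sum_j(\mathbf 1_{j\le d}-\Pi_{jj})\log\frac{1+\gamma_j}2. \tag{15}$$

The next lemma is deterministic and holds for any two times $t_1\le t_2$.

**Lemma C.2.** *We have $\|\Pi(t_2)-\Pi(t_1)\|_1\le2\sqrt{I_1I_2}$, where*
$$I_1=(t_2-t_1)\operatorname{tr}|R|+\tfrac12\sum_i|\log\lambda_i|,\qquad I_2=\tfrac12\mathcal E+\big(2(t_2-t_1)+1\big)\operatorname{tr}(C-I)_+,$$
*with $R$, $\lambda_i$, $\mathcal E$ and $C$ evaluated at $t_1$.*

*Proof.* We have $\dot Y=RY\Gamma$ and $C=YAY^\top$. The derivative $\dot\Pi$ is $Y^\top M^{-1}RYA(I-\Pi)$ plus its transpose. Put
$$\Sigma=YA(I-\Pi)AY^\top=C+B-CM^{-1}C\succeq0.$$
Because $R$ commutes with $C$, we can write $R=\operatorname{sgn}(R)|R|^{1/2}C^{1/2}\cdot C^{-1/2}|R|^{1/2}$. Cauchy–Schwarz then gives
$$\|\dot\Pi\|_1\le2\sqrt{\operatorname{tr}(M^{-1}C|R|)}\,\sqrt{\operatorname{tr}(C^{-1}|R|\Sigma)}. \tag{16}$$
The two traces are nonnegative. By (3), their sum is
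$$\operatorname{tr}\big(C^{-1}|R|(C+B)\big)=\operatorname{tr}|R|+\frac12\sum_i\Big|\frac d{dt}\log\lambda_i\Big|.$$
The eigenvalues move monotonically toward $1$, so the first trace integrates to at most $I_1$.

For the second trace, use $\det(VAV^\top)=\det C/\det M$ together with
$$\dot C=RB+BR,\qquad\dot M=R(C-M)+(C-M)R.$$
These give $\dot{\mathcal E}=-2\operatorname{tr}(C^{-1}R\Sigma)$. Since $|R|=R+2(C-I)_+$ and $\Sigma\preceq C+B$,
$$\operatorname{tr}(C^{-1}|R|\Sigma)\le-\tfrac12\dot{\mathcal E}+2\operatorname{tr}(C-I)_++\sum_{\lambda_i>1}\Big|\frac d{dt}\log\lambda_i\Big|.$$
As $\mathcal E\ge0$ and $\log\lambda\le\lambda-1$, this integrates to at most $I_2$. Integrating (16) and applying Cauchy–Schwarz in time proves the lemma. ∎

Now let $t_1$ be as in Lemma C.1, and let $t_2=(1+\delta)L/2$, with $\delta$ from Theorem 4.2 for $\eta=1/2$. Then $t_2-t_1\lesssim\ell^2$. At time $t_1$ the eigenvalues satisfy the following bounds.

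- All are at most $1+e^{-cL}$, by (9).
- All but $O(d\ell^2/L)$ are at least $1-\theta$, by Theorem 4.2(b).
- All but $2d/L^2$ are at least $\theta^2$. This is Lemma A.3 at the index $\lfloor d-d/L^2\rfloor$, whose weight $\omega$ lies between $\theta e^{-O(\ell)}$ and $\theta$.
- All are $\gtrsim\varepsilon$, by (6) and monotonicity.

Hence $I_1\lesssim d\ell^4/L$.

To bound $I_2$, split (15) into three ranges and use Lemma C.1. The indices $h<j\le d+n$ contribute $O(n\ell/L)$, and the indices $j>d+n$ contribute $O(d/L^4)$. By Cauchy–Schwarz, the indices $j\le h$ contribute at most
$$\Big(\sum_{j\le d}\log^2(1+\gamma_j)\Big)^{1/2}\Big(\sum_{j\le h}(1-\Pi_{jj})\Big)^{1/2}\lesssim d/L^2.$$
So $I_2\lesssim d\ell^2/L^2$, and Lemma C.2 gives $\|\Pi(t_2)-\Pi(t_1)\|_1\lesssim d\ell^3L^{-3/2}$. Therefore
$$\sum_j|\Pi_{jj}(t_2)-p_j|=o(d/L). \tag{17}$$

### C.3 From the row space to the occupations

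Work at time $t_2$. Let $v_j$ be the columns of $V$, so that $\|v_j\|^2=\Pi_{jj}$ and $\sum_jv_jv_j^\top=I$. Define
$$\hat q_j=x_j^\top C^{-1}x_j=(1+\gamma_j)\,v_j^\top(VAV^\top)^{-1}v_j,\qquad D=\sum_{j>d}(1-\gamma_j)v_jv_j^\top.$$
We have $0\preceq D\preceq I$. By (11) and (17),
$$\operatorname{tr}D\le O(n\ell/L)+\sum_{j>d+n}\Pi_{jj}=o(d/L).$$
Since $VAV^\top\succeq2I-D$, its inverse is at most $(2I-D)^{-1}\preceq\frac12(I+D)$. For $j>h$ this gives
$$\hat q_j\le\big(1+O(\ell/L)\big)\big(\Pi_{jj}+v_j^\top Dv_j\big).$$
Here $\sum_{j>h}\Pi_{jj}\lesssim n$ and $\sum_jv_j^\top Dv_j=\operatorname{tr}D$.

For $j\le h$ we use $\hat q_j\le1$ and $\sum_{j\le h}(1-\Pi_{jj})=o(d/L)$. Combining the two ranges gives $\sum_j(\hat q_j-\Pi_{jj})_+=o(d/L)$. Both sequences sum to $d$, so $\sum_j|\hat q_j-\Pi_{jj}|=o(d/L)$.

Finally,
$$\sum_j|q_j-\hat q_j|\le\operatorname{tr}\big(|I-C^{-1}|\,C\big)=\operatorname{tr}|R(t_2)|\lesssim d/L^2,$$
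by Theorem 4.2(b) and (9). By (2), the occupations change by at most $\operatorname{tr}|R(t_2)|$ after time $t_2$. With (17), this proves Theorem 5.1. ∎

## D Proof of Theorem 5.3

Recall that $\gamma_d=1$. Choose $\mu\in(1-1/d,1)$ such that no $\gamma_j$ lies in $[\mu,1)$. The number $d'$ of eigenvalues above $\mu$ satisfies $d\le d'=d+o(d)$. Define
$$N=I+\mu\sum_j\frac{x_jx_j^\top}{\gamma_j-\mu}.$$
By (1),
$$\dot N=\mu(RN+NR)-2\mu R^2.$$
If $\dot\Phi=\mu R\Phi$ with $\Phi(0)=I$, then $\Phi^{-1}N\Phi^{-\top}$ is nonincreasing in the semidefinite order. So the number of negative eigenvalues of $N$ never decreases.

**Negative directions at time zero.** Fix a small constant $\chi\le1/100$ and let $J=(d',d'+\chi d]$. Let $\mathcal V$ be the orthogonal complement of the vectors $z_j(0)$ with $j\le d/4$ or $3d/4<j\le d'$. It has dimension at least $d/3$ and is independent of $Z_J(0)$. With probability tending to one, the projection of $Z_J(0)$ onto $\mathcal V$ has smallest singular value at least $1/3$, and $\|Z_{\le d}(0)\|\le4$.

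Let $v$ be a unit vector in the column space of this projection. The positive terms of the sum in $v^\top N(0)v$ have $d/4<j\le3d/4$, where $\gamma_j-\mu\gtrsim1$. On $J$ we have $0<\mu-\gamma_j\lesssim\chi$ for large $d$. In both ranges $\omega_j(0)\asymp\varepsilon$. Hence
$$v^\top N(0)v\le1+K\varepsilon-c\varepsilon/\chi,$$
with $K$ and $c$ independent of $\chi$. Since $\varepsilon\ge\varepsilon_0$, we can fix $\chi$ so that this is negative. Then $N(t)$ has at least $\lfloor\chi d\rfloor$ negative eigenvalues for every $t$.

**Occupation of the tail.** Intersect the negative eigenspace of $N(t)$ with the orthogonal complement of the vectors $x_j(t)$, $d'<j\le d'+\chi d/2$. The intersection has dimension at least $\chi d/3$. For $j>d'+\chi d/2$ we have $\mu-\gamma_j\gtrsim\chi$. So every unit vector $v$ in the intersection satisfies
$$0>v^\top N(t)v\ge1-O(1/\chi)\,v^\top C_{>d}(t)v.$$
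Summing over an orthonormal basis gives $\sum_{j>d}q_j(t)\gtrsim\chi^2d$ for all $t$. Letting $t\to\infty$ and using Proposition 4.1 proves the theorem. ∎
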